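# Separating Predictive Coding from Backpropagation: Consistency and Adaptive Rates for the Two-Part Code

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding (PC) has been proposed as a minimum description length (MDL) learner that generalizes better than backpropagation (BP). We prove such a statement for the global minimizers of their two-part codes. Both rules receive Gaussian weight priors and the same scalar-output ReLU network, of depth $L$ and arbitrarily large width. With any fixed prior, PC is universally consistent and BP is not. With prior precision polylogarithmic in the sample size $N$, the PC codelength bounds the excess risk of every network. Its minimizers learn two-layer targets at the rate $\tilde O(\sigma/\sqrt N+1/N)$, at every depth and without knowing the noise level $\sigma$. Under every choice of prior, the worst-case excess risk of BP on such targets is $\Omega(L^{-2}N^{-3/L})$. With layerwise priors, the sample complexity of PC is nearly linear in depth, while that of BP is exponential. The proofs rest on the fact that PC stores label noise in its prediction errors, and can do so cheaply only through nearly linear lower layers.

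## 1 Introduction

The MDL principle selects the model that minimizes the length of a code for the model plus a code for the data [1]. For countable classes, suitably weighted two-part codes have strong risk guarantees [2]. Neural networks usually replace the model code by the negative logarithm of a Gaussian density, that is, by weight decay. This quantity does not count bits, and it need not prevent a wide or deep network from memorizing.

Predictive coding [3, 4] changes the other part of the code. It describes a label by the prediction errors of all layers, and it chooses these errors by inference. Prada, Matsumoto, Zekri and Mali [5] proposed that the resulting two-part code explains why PC generalizes, and that it gives PC a strict advantage over BP.

**From Energy to Risk: What Is Missing.** The analysis in [5] does not settle this proposal. Its comparison gives the prior to PC but not to BP. Its bound $R\le\hat R+(\text{codelength}+\ln(2/\delta))/N$ also fails as stated, since a single hypothesis with a fair-coin loss has fluctuations of order $N^{-1/2}$.

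The closest exact results concern linear networks. Innocenti et al. [6] show that the equilibrated PC energy is then a rescaled squared loss. Oliviers et al. [7] use this formula to explain improved alignment of PC updates. Neither gives a risk bound. In nonlinear networks there is a further obstacle: large weights can make the energy of every label small, so low energy does not imply accurate prediction.

**We show that the full PC two-part code does control prediction error, and that the BP two-part code cannot match it under any Gaussian prior on the layers.**

**Summary of Contributions.**

> ★ **Universal consistency (Theorem 1).** Minimizers of the PC code converge to the Bayes risk for every distribution and every fixed prior. No upper bound on width is needed.
>
> ★ **An Occam bound and adaptive rates (Theorems 2 and 3).** An increasing function of the PC codelength bounds the excess risk of every network. For a target of depth $k\le L$ the rate is $\tilde O(N^{-1/k})$, whatever the value of $L$. For $k=2$ the rate adapts to the noise, and its exponent is the best possible uniformly over input dimensions.
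>
> ★ **Exponential separation (Theorem 4 and Corollary 1).** The BP code is inconsistent under every fixed prior. Even an oracle choice of prior leaves it with sample complexity $e^{\Omega(L)}$, against $\tilde O(L)$ for PC.

Several earlier ideas enter the argument. Wei and Ma [8] studied simultaneous perturbations of all layers through their all-layer margin. Prediction errors act like the private "junk features" of benign interpolation, analyzed for linear predictors in [9] and, in a related setting, for a single ReLU in [10]. The noise adaptation is that of the square-root lasso [11]. The reduction of weight decay to a power of a product of norms is from [12], and abrupt transitions caused by weight decay in deep networks appear in [13]. For two-layer networks, BP with tuned regularization is already nearly minimax [14, 15]. Our separation therefore concerns fixed priors at all depths, and tuned priors in deeper networks.

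## 2 Background and Motivation

**Data and Risk.** Inputs lie in $\mathcal X=\{x\in\mathbb R^d:\|x\|\le1,\ x_d=\tfrac12\}$, where the constant coordinate supplies biases. Labels lie in $[0,1]$. We observe $N\ge3$ i.i.d. pairs $(x_i,y_i)$. Let $R$ and $\hat R$ be the true and empirical squared risks, and set
$$f^*(x)=\mathbb E[y\mid x],\qquad \xi_i=y_i-f^*(x_i),\qquad \sigma^2=R(f^*).$$
A network $\theta=(W_1,\dots,W_L)$, with $L\ge2$ and $\phi(t)=\max(t,0)$, computes
$$f_\theta(x)=W_L\phi(\cdots\phi(W_1x)).$$
Write $\bar f$ for $f$ clipped to $[0,1]$. The excess risk is
$$\mathcal E(\theta)=R(\bar f_\theta)-\sigma^2=\|\bar f_\theta-f^*\|_{L^2}^2 .$$

We identify a function with its vector of values on the sample. Unsubscripted norms and inner products are Euclidean and unnormalized. The letters $K$ and $c$ denote sufficiently large and sufficiently small absolute constants, which may change between occurrences.

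**Predictive Coding Networks.** We use the standard unit-precision energy [4]:
$$E_\theta(x,y)=\min\Big\{\sum_{l=1}^L\|\epsilon_l\|^2:\ z_1=W_1x+\epsilon_1,\ \ z_l=W_l\phi(z_{l-1})+\epsilon_l,\ \ z_L=y\Big\}.$$
Inference and learning are local descent steps on this sum. Appendix C treats the variant in [5], which places the errors after the nonlinearity.

**Two-Part Codes.** A factorized Gaussian prior with precisions $\alpha,\beta>0$ gives the model code
$$\Omega(\theta)=\alpha\|W_1\|_F^2+\beta\sum_{l\ge2}\|W_l\|_F^2 .$$
We compare
$$\mathcal C_{\rm PC}(\theta)=\sum_{i=1}^NE_\theta(x_i,y_i)+\Omega(\theta),\qquad \mathcal C_{\rm BP}(\theta)=\|y-f_\theta\|^2+\Omega(\theta).$$
In every finite architecture both have global minimizers, by continuity and coercivity in the weights and errors.

**Motivation.** Let $P(\theta)=\prod_l\|W_l\|_F$. After balancing the layers, the BP code is $\|y-f\|^2+\lambda LP^{2/L}$, where $\lambda$ is the geometric mean of the precisions. Depth makes large $P$ cheap. In PC, the weights that amplify the input also amplify the prediction errors. The code then behaves roughly like $(\|y-f\|^2+\alpha P^2)^{1/L}$, and the exponent $1/L$ no longer affects the trade-off.

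## 3 Theoretical Foundation: What the PC Code Measures

**Definition 1 (Gains and Rescaled Code).** Put $w_l=\|W_l\|_F$ and
$$\gamma_l=\prod_{j>l}w_j\quad(\gamma_L=1),\qquad \Gamma^2=\sum_{l=1}^L\gamma_l^2,\qquad \Pi=\Gamma w_1\ge P.$$
Define
$$Q(\theta)=\Gamma^2\sum_iE_\theta(x_i,y_i)+\alpha\Pi^2,\qquad \Phi(q)=\min_{w_2,\dots,w_L\ge0}\Big\{\beta\sum_{l\ge2}w_l^2+\frac q{\Gamma^2}\Big\}.$$

These definitions give
$$\mathcal C_{\rm PC}(\theta)=\beta\sum_{l\ge2}w_l^2+\frac{Q(\theta)}{\Gamma^2}\ \ge\ \Phi(Q(\theta)).\tag{1}$$

**Lemma 1 (The Scale Function).** The function $\Phi$ is an increasing bijection of $[0,\infty)$. With $t=(q/\beta)^{1/L}$,
$$Lt-(L-1)\le\Phi(q)/\beta\le Lt .$$
If $q\ge q_0:=\beta(L+25)^L$, the minimizing norms satisfy $\gamma_1>0$ and $\Gamma^2\le2\gamma_1^2$.

*Proof.* Taking every $w_l^2=t$ gives the upper bound. The lower bound follows from $\Gamma^2\le\prod_{l\ge2}(1+w_l^2)$ and the AM–GM inequality. As an attained minimum of strictly increasing affine functions, $\Phi$ is concave and strictly increasing. It is unbounded and satisfies $0\le\Phi(q)\le q$, so it is a bijection.

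Let $t\ge L+25$, and suppose that some minimizing $w_j^2$ is less than $2$. Bound its factor by $3$ and apply AM–GM to the remaining terms:
$$\Phi(q)/\beta\ge(L-1)(t^L/3)^{1/(L-1)}-(L-2)\ge(L-1)t+t\ln(t/3)-(L-2)>Lt.$$
This is a contradiction. Hence every $w_l^2\ge2$, and $\Gamma^2\le\gamma_1^2\sum_{j\ge0}2^{-j}$. ∎

For linear networks the energy is exactly a rescaled squared residual [6]. For ReLU networks we prove an inequality with a remainder that measures nonlinearity.

When $\gamma_1>0$, let $b_j$ be row $j$ of $\gamma_1W_1$, and let $a_j$ be the norm of column $j$ of $W_2/w_2$. Set
$$\kappa=\frac{\gamma_1^2}{\Gamma^2}<1,\qquad \Delta=1-\frac{\|W_2\|_{\rm op}^2}{w_2^2},\qquad m_j(x)=\phi(-b_j\cdot x).$$
Thus $\sum_ja_j^2=1$ and $\sum_j\|b_j\|^2=P^2=\kappa\Pi^2$. Define the *deficit*
$$D_\theta(x,t)=\tfrac12\kappa\Delta t^2+\tfrac12\sum_j\min\{\kappa a_j^2t^2,\ m_j(x)^2/\kappa\}.$$
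When $\gamma_1=0$, put $D_\theta=0$.

**Lemma 2 (Nonlinearity Costs Energy).** With $r=y-f_\theta(x)$,
$$\Gamma^2E_\theta(x,y)\ge r^2+D_\theta(x,r).$$

*Proof.*

(i) **Propagating the errors.** Fix optimal errors and put $\zeta=\phi(W_1x+\epsilon_1)-\phi(W_1x)$. The output is $\gamma_l$-Lipschitz in $z_l$, so
$$|r|\le\gamma_2\|W_2\zeta\|+\sum_{l\ge2}\gamma_l\|\epsilon_l\|.$$
If $\gamma_1=0$, Cauchy–Schwarz finishes the proof.

Otherwise let $Z=\{j:\zeta_j=0\}$. The inequality $\|W_2\zeta\|^2\le(1-A)w_2^2\|\zeta\|^2$ holds both for $A=\Delta$ and for $A=\sum_{j\in Z}a_j^2$. For either choice, Cauchy–Schwarz gives
$$r^2\le\Gamma^2(1-\kappa A)\Big(\|\zeta\|^2+\sum_{l\ge2}\|\epsilon_l\|^2\Big).$$

(ii) **Inactive units.** Always $|\epsilon_{1j}|\ge|\zeta_j|$. If $j\notin Z$ and $m_j(x)>0$, the error must first bring the unit to its threshold, so $\epsilon_{1j}=\zeta_j+m_j(x)/\gamma_1$ with $\zeta_j>0$. Hence
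$$\|\epsilon_1\|^2\ge\|\zeta\|^2+\sum_{j\notin Z}m_j(x)^2/\gamma_1^2 .$$

(iii) **Combination.** Since $1/(1-\kappa A)\ge1+\kappa A$,
$$\Gamma^2E_\theta(x,y)\ge r^2+\kappa Ar^2+\sum_{j\notin Z}m_j(x)^2/\kappa .$$
Average over the two choices of $A$. ∎

We next construct networks with short codes. A *comparator* is a network $g$ of depth $k\in\{2,\dots,L\}$ with $P(g)>0$ and $0\le g(x)\le1$ almost surely. It *fits* the architecture if each of its hidden layers leaves two units spare. Write $B=\max\{1,P(g)\}$ and
$$q_g=\max\Big\{q_0,\ \big(\|y-g\|^{2/k}+9(\alpha B^2)^{1/k}\big)^k\Big\}.$$

**Lemma 3 (A Carrier for the Residual).** If $g$ fits, there is a network $\theta_g$ with $\mathcal C_{\rm PC}(\theta_g)\le\Phi(q_g)$. Consequently, every minimizer $\hat\theta$ of $\mathcal C_{\rm PC}$ satisfies $Q(\hat\theta)\le q_g$.

*Proof.*

(i) **Weights.** Take norms $w_2,\dots,w_L$ attaining $\Phi(q_g)$. Consider three depth-$k$ networks, indexed by $\nu=0,1,2$: a one-unit chain computing $1$, a one-unit chain computing $-1$, and $g$. Normalize their layers $2,\dots,k$ to have Frobenius norm one. Their first layers then have norms $p_0=p_1=2$ and $p_2=P(g)$.

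Let $\tau_0,\tau_1,\tau_2>0$ sum to one. In network $\nu$, multiply the first layer by $\tau_\nu^{(1-k)/2}/\gamma_1$ and layer $l\in\{2,\dots,k\}$ by $\sqrt{\tau_\nu}\,w_l$. Run the three networks in parallel and add their outputs in one unit of layer $k$. Continue with a one-unit chain of weights $w_{k+1},\dots,w_L$. The result $\theta_g$ has the prescribed norms, and Lemma 1 gives
$$\Pi^2\le2\sum_\nu p_\nu^2\tau_\nu^{1-k}.$$

(ii) **Errors.** The *carrier* consists of the units of chain $0$ below layer $k$ and the single units from layer $k$ on. Its gain from layer $l$ to the output is $\gamma_l'=\gamma_l\tau_0^{\max(k-l,0)/2}$.

For $r=y-g(x)$, place the error $r\gamma_l^2/(\Gamma^2\gamma_l')$ on the carrier in each layer $l$. Put $s_l=\sum_{j\le l}\gamma_j^2/\Gamma^2$. The carrier's preactivation is $(1+s_lr)/\gamma_l'$ for $l<k$, and $(g(x)+s_lr)/\gamma_l'$ for $l\ge k$. These values are nonnegative, so the carrier acts linearly and outputs $y$. Therefore $\Gamma^2E_{\theta_g}(x,y)\le\tau_0^{1-k}r^2$.

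(iii) **Allocation.** We obtain $Q(\theta_g)\le\sum_\nu A_\nu\tau_\nu^{1-k}$, where
$$A_0=\|y-g\|^2+8\alpha,\qquad A_1=8\alpha,\qquad A_2=2\alpha B^2.$$
Choosing $\tau_\nu\propto A_\nu^{1/k}$ gives $Q(\theta_g)\le(\sum_\nu A_\nu^{1/k})^k\le q_g$. Both claims now follow from (1). ∎

### 3.1 From Codelength to Consistency

**Theorem 1 (Universal Consistency).** Fix $L\ge2$ and any $\alpha,\beta>0$. Let the width of the first hidden layer tend to infinity with $N$, at any speed, and let the other widths be arbitrary. For every distribution on $\mathcal X\times[0,1]$, all minimizers $\hat\theta_N$ of $\mathcal C_{\rm PC}$ satisfy $\mathcal E(\hat\theta_N)\to0$ almost surely.

*Proof.*

(i) **Norm bound.** Fix a two-layer comparator $g$. For large $N$, Lemmas 2 and 3 give
$$N\hat R(\bar f_{\hat\theta_N})+\alpha P(\hat\theta_N)^2\le q_g .$$
Almost surely $q_g/N\to R(g)\le1$. Thus eventually $P(\hat\theta_N)\le T_N:=\sqrt{2N/\alpha}$.

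(ii) **A Donsker class.** Let $\mathcal F_l$ consist of the depth-$l$ networks of all widths with $P\le1$. The bounded linear class $\mathcal F_1$ is Donsker. By homogeneity and Cauchy–Schwarz, $\mathcal F_{l+1}$ lies in the absolutely convex hull of $\phi\circ\mathcal F_l$. For uniformly bounded classes, the Donsker property is preserved by such hulls and by Lipschitz combinations [16, Theorems 2.10.3 and 2.10.6]. Hence $\mathcal F_L$ is Donsker, and so is
$$\mathcal G=\{\phi(u)-\phi(u-t):u\in\mathcal F_L,\ t\in[0,1]\}.$$

(iii) **Uniform convergence.** For large $N$ and $P(\theta)\le T_N$, the function $\bar f_\theta/T_N$ belongs to $\mathcal G$ and has supremum norm at most $1/T_N\to0$. Asymptotic equicontinuity at $0\in\mathcal G$ gives
$$\frac{\sqrt N}{T_N}\sup_{P(\theta)\le T_N}\Big|\frac1N\sum_i\bar f_\theta(x_i)-\mathbb E\bar f_\theta\Big|\to0$$
in probability. The prefactor is constant and the supremum is bounded, so the supremum tends to zero in mean.

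By desymmetrization [16, Lemma 2.3.6], the Rademacher complexity of this clipped class tends to zero. Contraction, symmetrization and McDiarmid's inequality then give
$$\sup_{P(\theta)\le T_N}|R(\bar f_\theta)-\hat R(\bar f_\theta)|\to0\quad\text{almost surely}.$$

(iv) **Approximation.** We conclude that $\limsup R(\bar f_{\hat\theta_N})\le R(g)$. Approximate $f^*$ in $L^2$ by continuous functions with values in $(0,1)$, and approximate these uniformly by two-layer networks. This gives a sequence of comparators with $R(g)\to\sigma^2$. ∎

### 3.2 An Occam Bound for the Excess Risk

At the scale $P\asymp\sqrt N$, norm bounds alone give no useful rate. The deficit supplies the missing control. Put
$$\Lambda=Ld\ln^3N+\ln(1/\delta),\qquad h_\theta=\bar f_\theta-f^*,\qquad \mathcal D_\theta=\sum_iD_\theta(x_i,\xi_i).$$

**Lemma 4 (Fitting Noise Requires a Deficit).** With probability at least $1-\delta/2$, every depth-$L$ network of any widths satisfies
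$$\langle\xi,h_\theta\rangle\le K\Big(\sqrt\Lambda\,\|h_\theta\|+\Lambda(1+\Pi)+\sqrt{\Lambda(1+\Pi^2)\,\mathcal D_\theta}\Big).$$

(The proof is in Appendix A.)

**Theorem 2 (Occam Bound for Predictive Coding).** Suppose $\alpha\ge K\Lambda$. With probability at least $1-\delta$, every depth-$L$ network of any widths satisfies
$$\boxed{\ \mathcal E(\theta)\le\frac4N\Big(\Phi^{-1}\big(\mathcal C_{\rm PC}(\theta)\big)-\|\xi\|^2\Big)+\frac{K\Lambda}N\ }$$

*Proof.* Write $h=h_\theta$ and $r_i=y_i-f_\theta(x_i)$.

(i) **Replacing residuals by noise.** The deficit increases with $|t|$ and satisfies $D_\theta(x,s+t)\le2D_\theta(x,s)+2t^2$. Clipping gives $|r_i|\ge|\xi_i-h_i|$. Therefore
$$D_\theta(x_i,r_i)\ge\tfrac14D_\theta(x_i,\xi_i-h_i)\ge\tfrac18D_\theta(x_i,\xi_i)-\tfrac14h_i^2 .$$
Summing Lemma 2 over the sample yields
$$Q(\theta)\ge\|\xi\|^2-2\langle\xi,h\rangle+\tfrac34\|h\|^2+\tfrac18\mathcal D_\theta+\alpha\Pi^2 .$$

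(ii) **Absorbing the noise.** By Lemma 4 and AM–GM,
$$2\langle\xi,h\rangle\le\tfrac14\|h\|^2+\tfrac18\mathcal D_\theta+K\Lambda(1+\Pi^2).$$
Hence
$$Q(\theta)-\|\xi\|^2\ge\tfrac12\|h\|^2+\alpha\Pi^2-K\Lambda(1+\Pi^2).\tag{2}$$

(iii) **Passing to the population.** Clipped networks with $P\le2^j$ have worst-case Rademacher complexity $\mathfrak R\le K2^j\sqrt{L/N}$, by [17, Theorem 1] and contraction. For squared loss on $[0,1]$, [18, Theorem 1] gives, with probability $1-\delta'$ and uniformly over a class,
$$\text{true loss}\le2\,(\text{empirical loss})+K\big(\mathfrak R^2\ln^3N+\ln(1/\delta')/N\big).$$
Apply this with labels $f^*(x_i)$ and $\delta'=2^{-j}\delta/4$, for every $j\ge0$. With probability at least $1-\delta/2$,
$$N\mathcal E(\theta)\le2\|h\|^2+K\Lambda(1+\Pi^2)\quad\text{for all }\theta.\tag{3}$$

(iv) **Conclusion.** Combine (2) and (3). The condition on $\alpha$ removes the terms in $\Pi^2$, and (1) gives $Q\le\Phi^{-1}(\mathcal C_{\rm PC})$. ∎

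**Interpretation.** Measured on the scale $\Phi^{-1}$, codelength in excess of the noise bounds risk in excess of the Bayes risk. The theorem requires neither optimal weights nor exact inference, since the energy of any clamped activities is an upper bound on $E_\theta$. Every PC sweep that lowers the joint energy, including the prior, lowers a valid risk bound.

### 3.3 Adaptation to Depth and Noise

**Theorem 3 (Oracle Inequality).** Suppose $\alpha\ge K\Lambda$, and fix a depth-$k$ comparator $g$ that fits. With probability at least $1-2\delta$, every $\theta$ with $\mathcal C_{\rm PC}(\theta)\le\Phi(q_g)$ satisfies
$$\mathcal E(\theta)\le K\Big(\|g-f^*\|_{L^2}^2+k\Big(\frac{\alpha B^2}N\Big)^{1/k}+\frac{q_0}N\Big).$$
If $k=2$, it also satisfies
$$\mathcal E(\theta)\le K\Big(\|g-f^*\|_{L^2}^2+\sigma B\sqrt{\frac\alpha N}+\frac{\alpha B^2+q_0}N\Big).$$
In particular, these bounds hold for every minimizer of $\mathcal C_{\rm PC}$.

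*Proof.* By Bernstein's inequality, with probability at least $1-\delta$,
$$\hat R(g)-\hat R(f^*)\le2\|g-f^*\|_{L^2}^2+K\Lambda/N,\qquad \hat R(f^*)\le2\sigma^2+K\Lambda/N .$$
Put $\eta=(\alpha B^2/N)^{1/k}$, so that $\Lambda/N\le\eta^k$. Theorem 2 gives
$$\mathcal E(\theta)\le4\Big[\big(\hat R(g)^{1/k}+9\eta\big)^k-\hat R(f^*)\Big]+\frac{4q_0+K\Lambda}N .$$
If $9k\eta>1$, the first claim follows from $\mathcal E\le1$. Otherwise, since $\hat R(g)\le1$, the mean value theorem bounds the $k$-th power by $\hat R(g)+9ek\eta$.

For $k=2$, expand the square and use $\hat R(g)^{1/2}\le K(\sigma+\|g-f^*\|_{L^2}+\eta)$. Minimizers qualify by Lemma 3. ∎

**Implication.** The choice $\alpha=K\Lambda$ uses no knowledge of $\sigma$, $B$, $k$ or the width. Surplus layers do not change the exponent of $N$. The guarantee also holds along any descent of $\mathcal C_{\rm PC}$ started at $\theta_g$, however long it runs. For $k=2$, no estimator can improve the exponent $1/2$ uniformly in $d$ (Appendix B).

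## 4 Strict Separation: The Same Prior Fails for Backpropagation

We allow BP a separate precision $\alpha_l>0$ in every layer. Its failure comes from the low cost of memorization.

**Lemma 5 (Cheap Interpolation).** Let $n$ points of $\mathcal X$ be pairwise at least $\varepsilon\le1$ apart. Any values in $[-1,1]$ at these points are attained by a two-layer network with at most $n+1$ hidden units and $P\le K_d\sqrt n\,\varepsilon^{-3}$, where $K_d$ depends only on $d$.

(The proof is in Appendix B.)

**Theorem 4 (Lower Bounds for the BP Code).** Let $d=14$ and $L\ge2$, and let the first hidden layer have more than $N$ units. Let $f^*:\mathcal X\to[\frac14,\frac34]$ be any continuous function, and let $y=f^*(x)\pm\frac14$ with an independent fair sign.

**(a) Tuned priors.** For each $N\ge K$ there is an input distribution with the following property. With probability at least $1/3$, for all precisions simultaneously, every minimizer of $\mathcal C_{\rm BP}$ has
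$$\mathcal E\ge cL^{-2}N^{-3/L},\qquad\text{and}\qquad \mathcal E>1/400\ \text{ if }N\le e^{L/1000}.$$

**(b) Fixed priors.** There are a single input distribution and a sequence of sample sizes with the following property. For every fixed choice of precisions, with probability tending to one along this sequence, every minimizer of $\mathcal C_{\rm BP}$ has $\mathcal E\ge1/200$.

*Proof.*

(i) **Reduction.** Put $\lambda=(\prod_l\alpha_l)^{1/L}$. By rescaling the layers and AM–GM, a minimizer of $\mathcal C_{\rm BP}$ also minimizes $\|y-f\|^2+\lambda LP^{2/L}$. Let $f$ and $P$ belong to a minimizer. Comparison with the zero network gives
$$\lambda LP^{2/L}\le N.\tag{4}$$

(ii) **A memorizing competitor.** The set $\mathcal X$ is a $13$-dimensional ball. For large $N$ it contains points $u_1,\dots,u_N$ separated by $N^{-1/12}$. For part (a), let $x$ be uniform on these points.

Let $N_j$ be the number of samples at $u_j$, and let $t_j$ be their mean label, or zero if there are none. Lemma 5, followed by a chain of unit weights, interpolates the $t_j$ with product norm at most $P_0=KN^{3/4}$. Optimality gives
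$$\sum_jN_j\big(t_j-f(u_j)\big)^2+\lambda LP^{2/L}\le\lambda LP_0^{2/L}.\tag{5}$$

The number of indices with $N_j=1$ has mean at least $N/e$, and $\sum_jN_j^2$ has mean $2N-1$. Both have variance $O(N)$. Also, $\langle\xi,f^*\rangle$ is symmetric. For large $N$, therefore, with probability at least $1/3$,
$$\#\{j:N_j=1\}\ge N/3,\qquad\sum_jN_j^2\le3N,\qquad\langle\xi,f^*\rangle\le0 .$$
This event does not depend on the precisions.

(iii) **Avoiding memorization needs a strong prior.** Suppose $\mathcal E\le1/400$, since otherwise (a) holds. At most $0.16N$ of the points have $|\bar f-f^*|>1/8$. Hence at least $N/6$ points with $N_j=1$ have $|f-f^*|\le1/8$. Each contributes at least $1/64$ to the sum in (5). At these points $f\ge1/8$, so $P\ge1/8$. Thus
$$\lambda L\big(P_0^{2/L}-P^{2/L}\big)\ge N/400.\tag{6}$$
Together with (4), this gives $(8P_0)^{2/L}\ge1+1/400$. Since $8P_0\le N$ for large $N$, we get $N>e^{L/1000}$. This proves the second claim of (a). Inequality (6) also gives $\lambda\ge cN^{1-3/(2L)}/L$.

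(iv) **A strong prior causes bias.** Optimality under scaling of the output gives
$$\langle y-f,f\rangle=\lambda P^{2/L}\ge\lambda/8.$$
With $v=f-f^*$, each sample satisfies
$$(y-f)f=\xi f^*+v(\xi-f^*)-v^2\le\xi f^*+\min\{|v|,\tfrac14\}\le\xi f^*+|\bar f-f^*| .$$
Summing and applying Cauchy–Schwarz gives $\lambda/8\le\sqrt{3N}\sqrt{N\mathcal E}$. The lower bound on $\lambda$ completes (a).

(v) **One distribution for infinitely many scales.** Start with $n_0=1$ closed ball in $\mathcal X$. Given $n_s$ disjoint closed balls, choose a sufficiently large multiple $n_{s+1}$ of $n_s$. Inside each ball place $n_{s+1}/n_s$ disjoint balls of radius $e^{-n_{s+1}}$, with all centers separated by $n_{s+1}^{-1/12}$. This is possible because $13>12$. Let the input distribution give mass $1/n_s$ to each ball of level $s$.

Take $N=n_s$, and define $u_j,N_j,t_j$ using the balls of level $s$ and their centers. By (4), the minimizer has Lipschitz constant polynomial in $N$. So does the competitor. Moving the samples to the centers therefore changes their losses by $o(1)$, and (5) holds up to $o(1)$.

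The right side of (5) is $O(N^{3/4})$. Thus all but $o(N)$ of the balls containing exactly one sample have $|f(u_j)-t_j|\le1/16$. By uniform continuity of $f^*$, we have $|\bar f-f^*|\ge1/8$ throughout these balls for large $s$. With probability tending to one, $\mathcal E\ge(\frac13-o(1))/64\ge1/200$. ∎

**Corollary 1 (Exponential Separation).** Let $d=14$. Consider distributions whose regression function is a two-layer comparator with $P\le B$, where $B\ge1$. Use depth-$L$ architectures that fit it and have more than $N$ first-layer units. Require excess risk at most $\varepsilon<1/400$ with probability $0.9$, uniformly over these distributions, from some sample size onward.

- For PC with $\alpha=K\Lambda$ and $\beta=(L+25)^{-L}$, it suffices to have $\tilde O(B^2L/\varepsilon^2)$ samples.
- For BP with any precisions, even chosen after seeing the data, the requirement fails whenever
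$$K\le N<\max\big\{e^{L/1000},\ (c/(L^2\varepsilon))^{L/3}\big\}.$$

*Proof.* Apply Theorem 3 with $g=f^*$, $\delta=1/20$ and $q_0=1$. Apply Theorem 4(a) with $f^*=1/2$. ∎

The very flat prior on the upper layers is used only to control $q_0$ as $L$ grows. At any fixed depth $L\ge7$, the isotropic choice $\alpha=\beta=K\Lambda$ already gives PC a better exponent than BP can attain.

## 5 Discussion and Conclusion

The same Gaussian prior has different statistical effects in the two codes. BP pays a cost linear in $N$ for leaving noise unexplained, and only a small power of $N$ for memorizing it. PC can send the noise through its prediction errors. It then pays a comparable small power of $N$ without changing its predictions. By Lemma 2, nonlinearity in the lower layers makes this channel less efficient, at a cost that grows with the residual. This cost regularizes the network in proportion to the unknown noise level.

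**Limitations and Future Work.** The separation concerns global minimizers of the two codes. We do not prove that PC sweeps reach them, or that gradient descent cannot find a better-generalizing local minimum of the BP code. The lower bound does not cover BP with a hard norm constraint or a non-Gaussian penalty such as $P^2$. Our labels are bounded and scalar, and shared networks with vector outputs remain open. We also do not know whether the exponent $1/k$ is sharp for PC when $k\ge3$.

## Appendix A. Proof of Lemma 4

We show that a network with a small deficit is close to a function with a single kink. Closeness is measured in a gauge whose unit ball has little correlation with the noise.

### A.1 Function Classes

Condition on the inputs, and put $v_i=\mathbb E[\xi_i^2\mid x_i]\le1$. For $s\in\mathbb R^N$ define
$$\|s\|_v^2=\sum_iv_is_i^2,\qquad\|s\|_\xi^2=\sum_i\xi_i^2s_i^2,\qquad\|s\|_*=\|s\|_\infty+\Lambda^{-1/2}\|s\|_v .$$
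Let $\mathcal S\subset\mathbb R^N$ consist of the functions $c_1\phi(b\cdot x)+c_2\phi(-b\cdot x)+c_3$ with arbitrary real parameters. It contains the linear functions. Define
$$\mathcal H_0=\operatorname{absconv}\{s\in\mathcal S:\|s\|_*\le1\},$$
$$\mathcal H_{l+1}=\operatorname{absconv}\{\phi(s+h)-\phi(s):s\in\mathcal S,\ h\in\mathcal H_l\},$$
and let $|h|_l=\inf\{t>0:h\in t\mathcal H_l\}$. Since $\phi$ is $1$-Lipschitz and positively homogeneous,
$$\|h\|_*\le|h|_l,\qquad|\phi(s+h)-\phi(s)|_{l+1}\le|h|_l\quad(s\in\mathcal S).\tag{7}$$

**Nets.** Every subset of $\mathcal S$ contains a net of at most $M=(2N)^{5d}$ elements that approximates it to within $1/N$ in each coordinate, after clipping to $[-1,1]$.

Indeed, Sauer's lemma allows at most $(N+1)^d$ sets $\{i:b\cdot x_i>0\}$. Given this set, $s$ lies in a linear space of dimension at most $2d$. On that space, the indicators $1[s_i>j/N]$, for $i\le N$ and $|j|\le N$, have at most $(N(2N+1)+1)^{2d}$ patterns, again by Sauer's lemma. Choose one representative of each pattern that occurs.

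### A.2 Three Concentration Bounds

With probability at least $1-\delta/2$, the following hold for all $h\in\mathcal H_{L-1}$ and $s\in\mathcal S$:
$$\langle\xi,h\rangle\le K\Lambda,\tag{8}$$
$$\langle\xi,\bar s-f^*\rangle\le K\big(\sqrt\Lambda\,\|\bar s-f^*\|_v+\Lambda\big),\tag{9}$$
$$\|s\|_*\le K\big(\|s\|_\infty+\Lambda^{-1/2}\|s\|_\xi\big).\tag{10}$$
We allow failure probability $\delta/6$ for each.

*Proof of (8).* We peel layers inside an exponential moment, as in [17]. For independent fair signs $\varsigma_i$, let
$$\Psi_l=\mathbb E\exp\sup_{h\in\mathcal H_l}\sum_i\varsigma_i\xi_ih_i .$$
For a generator $s$ of $\mathcal H_0$, the inequality $\cosh u\le1+u^2$ on $[-1,1]$ gives
$$\mathbb E\exp\sum_i\varsigma_i\xi_is_i\le e^{\|s\|_v^2}\le e^\Lambda.$$
The generators form a symmetric set, and passing to a net changes the exponent by at most one. Hence $\Psi_0\le eMe^\Lambda$.

For $|h_i|\le1$, the value $\phi(s_i+h_i)-\phi(s_i)$ is a $1$-Lipschitz function of $s_i$ clipped to $[-1,1]$. In $\Psi_{l+1}$ we may therefore restrict $s$ to a net, at the cost of a factor $e$. We then bound the maximum over the net and the overall sign by a sum of $2M$ terms.

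The contraction inequality [19, proof of Theorem 4.12] states that
$$\mathbb EF\Big(\sup_t\sum_i\varsigma_i\varphi_i(t_i)\Big)\le\mathbb EF\Big(\sup_t\sum_i\varsigma_it_i\Big)$$
for convex increasing $F$ and $1$-Lipschitz maps $\varphi_i$ vanishing at zero. Apply it conditionally on $\xi$, with $t_i=\xi_ih_i$. Each of the $2M$ terms is at most $\Psi_l$. Thus $\Psi_{l+1}\le2eM\Psi_l$, and $\Psi_{L-1}\le e^{K\Lambda}$.

Symmetrization gives $\mathbb E\exp(\frac12\sup_{\mathcal H_{L-1}}\langle\xi,h\rangle)\le\Psi_{L-1}$. Markov's inequality proves (8).

*Proof of (9).* Apply Bernstein's inequality to each member of a net of $\mathcal S$, and take a union bound. Rounding to the net changes both the inner product and $\|\bar s-f^*\|_v$ by at most one.

*Proof of (10).* By homogeneity, assume $\|s\|_\infty=1$. Since $e^{-u}\le1-u/2$ on $[0,1]$,
$$\mathbb Ee^{-\|s\|_\xi^2}\le e^{-\|s\|_v^2/2}.$$
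Markov's inequality and a union bound give $\|s\|_v^2\le2\|s\|_\xi^2+K\Lambda$ on a net. Rounding changes each squared norm by at most two. ∎

### A.3 Approximation by a Single Kink

If $\gamma_1=0$, then $f_\theta=0\in\mathcal S$, and (9) proves the lemma. Otherwise put $U_1=\gamma_1W_1$ and $U_l=W_l/w_l$ for $l\ge2$. This network also computes $f_\theta$. Let $z_l$ now denote its feedforward preactivations.

(i) **The approximating network.** Let $V$ be a best rank-one approximation of $U_2$, so that $\|U_2-V\|_F^2=\Delta$. Define
$$z_2'=VU_1x,\qquad z'_{l+1}=U_{l+1}\phi(z_l').$$
Every coordinate of every $z_l'$ is a positively homogeneous function of one linear form in $x$. It therefore belongs to $\mathcal S$. Put $s=z_L'$.

(ii) **The remainder.** For a vector-valued function $q$, set $|q|_l^2=\sum_j|q_j|_l^2$. The triangle and Cauchy–Schwarz inequalities give $|Uq|_l\le\|U\|_F|q|_l$. Since $\phi(U_1x)=U_1x+m(x)$,
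$$z_2-z_2'=U_2m(x)+(U_2-V)U_1x .$$
Each $m_j$ lies in $\mathcal S$, and a linear form $b\cdot x$ has gauge at most $\|b\|\,\|\mathbf 1\|_*$. Hence
$$|z_2-z_2'|_0\le\varrho:=\sum_ja_j\|m_j\|_*+\sqrt\Delta\,P\,\|\mathbf 1\|_* .$$
Induction using (7) gives $|f_\theta-s|_{L-2}\le\varrho$. Clipping is the map $t\mapsto\phi(t)-\phi(t-1)$, and $s-1\in\mathcal S$. Therefore
$$|\bar f_\theta-\bar s|_{L-1}\le2\varrho.$$

By (7), $\|\bar s-f^*\|_v\le\|h_\theta\|+2\varrho\sqrt\Lambda$. Now (8) and (9) give
$$\langle\xi,h_\theta\rangle\le K\big(\sqrt\Lambda\,\|h_\theta\|+\Lambda+\Lambda\varrho\big).\tag{11}$$

(iii) **The deficit controls the remainder.** By (10) and $\sum_ja_j\|b_j\|\le P\le\Pi$,
$$\varrho\le K\Pi+K\Lambda^{-1/2}\Big(\sum_ja_j\|m_j\|_\xi+\sqrt\Delta\,P\|\xi\|\Big).$$
The last term in parentheses equals $\Pi\sqrt{\kappa\Delta}\,\|\xi\|$, which is at most $\Pi\sqrt{2\mathcal D_\theta}$.

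For the other term, write a product as its minimum factor times its maximum factor:
$$a_j^2\xi_i^2m_j(x_i)^2\le\min\{\kappa a_j^2\xi_i^2,\ m_j(x_i)^2/\kappa\}\cdot\big(a_j^2+\|b_j\|^2/\kappa\big).$$
The second factors sum over $j$ to $1+\Pi^2$. Summing over $i$ and applying Cauchy–Schwarz over $j$ gives
$$\sum_ja_j\|m_j\|_\xi\le\sqrt{2(1+\Pi^2)\mathcal D_\theta}.$$
Substitution in (11) proves Lemma 4. ∎

## Appendix B. Interpolation and Optimality

*Proof of Lemma 5.* We use the Fourier method of [20, 21]. Write the points as $(u_j,\frac12)$, with $u_j\in\mathbb R^p$ and $p=d-1$, and call the values $t_j$. Fix a smooth $\psi$ supported in the open ball of radius $\frac12$, with $\psi(0)=1$. Set
$$F(u)=\sum_jt_j\psi\big((u-u_j)/\varepsilon\big),\qquad s=\lfloor p/2\rfloor+3.$$
The supports are disjoint, so the Sobolev norm satisfies $\|F\|_{H^s}^2\le K_dn\varepsilon^{p-2s}\le K_dn\varepsilon^{-6}$. Since $2(s-2)>p$, Cauchy–Schwarz gives
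$$\int(1+\|\omega\|^2)|\hat F(\omega)|\,d\omega\le K_d\sqrt n\,\varepsilon^{-3}.$$
Fourier inversion expresses $F$ as a mixture of functions $\chi(e\cdot u)$, where $\|e\|=1$ and $\chi(t)=\cos(\|\omega\|t+\vartheta)$. On $[-1,1]$,
$$\chi(t)=\chi(-1)+\chi'(-1)\phi(t+1)+\int_{-1}^1\chi''(a)\phi(t-a)\,da .$$
Thus $(t_j)_j$ lies in $T$ times the absolutely convex hull of the compact set of evaluation vectors of $\phi(b\cdot x)$ with $\|b\|=1$, for some $T\le K_d\sqrt n\,\varepsilon^{-3}$. By Carathéodory's theorem, $n+1$ units suffice. Balancing the incoming and outgoing weights of each unit gives $P\le T$. ∎

**Remark (The Exponent $1/2$).** Let $d\ge2$ and $n=\lceil N^{p/(2p+6)}\rceil$. Let $x$ be uniform on $n$ points separated by $c_dn^{-1/p}$. Put $\tau=c_d'n^{-1/2-3/p}$ for a small constant $c_d'$. By Lemma 5, every assignment of the values $\frac12\pm\tau$ to these points is realized by a two-layer comparator with $P\le2$.

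With Bernoulli labels, samples from two assignments differing at one point have Kullback–Leibler divergence at most $KN\tau^2/n\le1$. Assouad's lemma shows that every estimator has worst-case expected excess risk at least
$$c\tau^2\asymp_d N^{-1/2-3/(2d+4)}.$$
No exponent larger than $1/2$ is therefore attainable in all dimensions.

## Appendix C. Errors After the Nonlinearity

The energy in [5] uses the recursion $z_l=\phi(W_lz_{l-1})+\epsilon_l$, with $z_0=x$ and $z_L=y$.

**Theorem 5.** Theorem 1 also holds for this energy. Moreover, suppose $\Lambda\le N$ and $\alpha=K\sqrt{\Lambda N}$, and fix a two-layer comparator $g$ that fits. With probability at least $1-2\delta$, every minimizer satisfies
$$\mathcal E\le K\big(\|g-f^*\|_{L^2}^2+B^2\sqrt{\Lambda/N}+q_0/N\big).$$
In particular, Corollary 1 holds for this energy with this choice of $\alpha$.

*Proof.*

(i) **Lower bound on the code.** Lipschitz continuity gives
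$$|y-\bar f_\theta(x)|\le|y-\phi(f_\theta(x))|\le\sum_l\gamma_l\|\epsilon_l\|.$$
Hence $Q(\theta)\ge\|y-\bar f_\theta\|^2+\alpha\Pi^2$.

(ii) **Upper bound on the code.** Write $g(x)=a\cdot\phi(Vx)$ with $\|a\|=1$. Put $q=\max\{q_0,\|y-g\|^2+2\alpha B^2\}$, and take norms attaining $\Phi(q)$. Use $W_1=V/\gamma_1$ and $W_2=w_2a^\top$, followed by a one-unit chain with weights $w_3,\dots,w_L$.

For $r=y-g(x)$, take $\epsilon_1=ar\gamma_1/\Gamma^2$ and $\epsilon_l=r\gamma_l/\Gamma^2$ for $l\ge2$. As in Lemma 3, the chain stays nonnegative and outputs $y$. The energy is at most $r^2/\Gamma^2$. By Lemma 1 and (1), every minimizer has $Q\le q$. The proof of Theorem 1 now applies unchanged.

(iii) **Rate.** Lemma 4 and inequality (3) do not involve the energy. Since $\mathcal D_\theta\le N$, Lemma 4 gives
$$2\langle\xi,h_\theta\rangle\le\tfrac12\|h_\theta\|^2+K\sqrt{\Lambda N}(1+\Pi^2).$$
Combining this with (i), (3) and the choice of $\alpha$ yields
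$$N\mathcal E\le4(q-\|\xi\|^2)+K\sqrt{\Lambda N}.$$
The Bernstein bound in the proof of Theorem 3 finishes the proof. ∎
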